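# Exact Design Conditions for Weak Convergence of Discretely Observed Functional Data with Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the marginal law of a stationary ergodic sequence of continuous random functions can be recovered, in the sense of weak convergence, from finitely many values of each function. For arbitrary observation points, which may depend on the functions, the empirical measure of the linear interpolants is shown to be consistent exactly when the truncated interpolation errors vanish on average. For nested designs independent of the functions, with centred independent errors of finite variance, we give a necessary and sufficient spectral condition for the existence of any estimator consistent for all stationary ergodic sequences. The condition admits designs with a bounded expected number of points per function. It also admits designs for which no averaging of the interpolants with deterministic non-negative weights is consistent for all such sequences. An application to data depth is included.

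**Keywords:** consistency, ergodic sequence, functional data, sampling design, weak convergence

**2020 MSC:** 62R10, 62G20, 60B10, 37A30

## 1. Introduction: Dense and Intermittent Design of Functional Data

Functional data are modelled as random curves, but each curve is recorded at finitely many time points. Whether the law of the curves survives this loss of information depends on how the points are allotted to the curves. Two kinds of allotment can be distinguished.

In a **dense design**, the largest gap between the observation points of the $n$th curve tends to zero. The basic result for this setting is Theorem 1 of Nagy, Gijbels and Hlubinka (2016), an extension of the theorem of Varadarajan (1958). It asserts that for independent curves the linear interpolants converge in distribution to the sampling law, and that their empirical measure converges to it weakly almost surely.

Later work supplied laws of large numbers (Nagy and Gijbels, 2017), extensions to noisy and discontinuous curves (Nagy and Ferraty, 2019), consistency in regression (Forzani et al., 2020), and invariance principles for mixing sequences (Kutta and Kokoszka, 2025). These results give sufficient conditions, under which the individual curves are reconstructed with growing accuracy. Rates for completely observed curves can be found in Lei (2020).

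In an **intermittent design**, most curves are recorded at a few points, and only occasionally is a curve recorded in detail. A few points per curve can suffice for the mean and the covariance (Yao et al., 2005). The whole law is a more demanding target. If the curves are serially dependent, it also matters which of them are recorded in detail.

The contribution of this paper is to replace the density assumption by conditions that are both necessary and sufficient. Section 2 contains three such results.

- Theorem 1 characterizes the convergence of the interpolants and of their empirical measure, for every stationary ergodic sequence and arbitrary observation points. It also identifies a hypothesis that has to be added to the almost sure part of the original theorem.
- Theorem 2, the main result, concerns all estimators. Among nested designs independent of the curves, possibly with measurement errors, it characterizes those that permit consistent estimation for every stationary ergodic sequence.
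- Theorem 3 does the same for independent curves observed without error at an arbitrary array of points independent of the curves.

The rest of the paper deals with applications. In Section 3 the criterion of Theorem 2 is evaluated for specific sampling schedules, and in Section 4 the results are transferred to data depth.

Several tools are borrowed. The spectral approach to linear estimation of a stationary mean goes back to Grenander (1950). Comparing weighted and ordinary ergodic averages through Fourier transforms is a standard method, see Bellow et al. (1992). Our truncated length is a variant of the truncated variation of Łochowski (2008), and the impossibility proofs use the folklore device of additive secret sharing. The longer proofs are collected in the Supplementary Material at the end of the paper.

## 2. Weak Convergence of Discretely Observed Functions

Let $\mathcal C$ be the space of continuous functions $x:[0,1]\to\mathbb R^K$ with the norm $\|x\|=\sup_t|x(t)|$, where $|\cdot|$ is the Euclidean norm. Put $\operatorname{osc}(x,\delta)=\sup_{|s-t|\le\delta}|x(s)-x(t)|$. We write $\mathcal P(\mathcal M)$ for the Borel probability measures on a metric space $\mathcal M$, $Qf$ for $\int f\,dQ$, and $\mathbb I[\cdot]$ for an indicator.

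Throughout, $\{X_n\}_{n=1}^\infty$ is a strictly stationary ergodic sequence in $\mathcal C$ with marginal law $P$. An independent sample from $P$ is a special case.

For a finite non-empty set $T\subset[0,1]$, let $I_Tx$ agree with $x$ on $T$, be affine between consecutive points of $T$, and be constant on $[0,\min T]$ and on $[\max T,1]$. The curve $X_n$ is observed on a random finite set $T_n$, the $n$th row of the array of observation points. Let $\nu(n)$ be the largest gap in $T_n\cup\{0,1\}$, and set

$$
\tilde X_n=I_{T_n}X_n,\qquad \Delta_n=\|\tilde X_n-X_n\|,\qquad \tilde P_n=\frac1n\sum_{i=1}^n\delta_{\tilde X_i}.
$$

The density assumption of Nagy et al. (2016) and its averaged version read

$$
\nu(n)\to0\quad\text{in probability},\tag{D}
$$

$$
\frac1n\sum_{i=1}^n\nu(i)\to0\quad\text{almost surely}.\tag{D*}
$$

The first theorem is proved in Section S.1.

**Theorem 1.** *Let the sets $T_n$ be arbitrary. They may depend on each other and on the curves.*

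*(i) $\tilde X_n$ converges in distribution to $P$ if and only if $\Delta_n\to0$ in probability. This is the case under (D).*

*(ii) Outside a null set, $\tilde P_n\to P$ weakly if and only if $n^{-1}\sum_{i\le n}\min(\Delta_i,1)\to0$. This is almost surely the case under (D\*).*

*(iii) Suppose that $P$-almost no function is affine on an interval of positive length. Then (D) is also necessary for the convergence in (i), and (D\*) is necessary for almost sure convergence in (ii).*

Thus no choice of points, even one made with full knowledge of the curves, can produce the right limit law from interpolation errors that persist.

If the rows $T_n$ are independent, or deterministic, then (D) implies (D\*) by the strong law of large numbers. Theorem 1 therefore contains the theorem of Nagy et al. (2016) for such arrays. That theorem is stated for arbitrary random arrays, and in this generality its almost sure part needs an additional assumption.

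**Example 1.** Let $K=1$ and $P=\delta_f$ with $f(t)=t-t^2$. Take independent Bernoulli variables $B_l$ with $\mathbb P(B_l=1)=1/l$. For $2^{l-1}<n\le2^l$, put $T_n=\{0,1\}$ if $B_l=1$, and $T_n=\{0,1/n,\dots,1\}$ otherwise. Then (D) holds. Almost surely $B_l=1$ infinitely often, and for each such $l$ the measure $\tilde P_{2^l}$ gives mass at least $1/2$ to the zero function. Hence $\tilde P_n$ almost surely fails to converge to $P$.

We now turn from $\tilde P_n$ to arbitrary estimators. An *estimator* is a sequence of measurable maps $\hat P_n$ from the data on the first $n$ curves to $\mathcal P(\mathcal C)$. It may depend on the law of the design, but not on the law of the curves.

We speak of a **nested design** if the data on the $n$th curve are

$$
\big(U_{n,j},\;Y_{n,j}=X_n(U_{n,j})+\varepsilon_{n,j}\big),\qquad j=1,\dots,m_n,
$$

and the following assumptions hold.

- The infinite sequences $U_n=(U_{n,1},U_{n,2},\dots)$ are independent and identically distributed, and each is almost surely dense in $[0,1]$.
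- The errors $\varepsilon_{n,j}$ are independent and identically distributed, with mean zero and finite variance. They may vanish.
- The counts $m_n\in\mathbb N$ have an arbitrary joint law.
- The curves, the times, the errors and the counts form four independent families.

This covers fixed grids that refine one another. It also covers independent times drawn from a law with full support, as in Lemma 1 of Nagy et al. (2016). If only the ordered times are recorded there, a random permutation restores the labels.

Let $\mathbb T=\mathbb R/\mathbb Z$, with Lebesgue measure $\lambda$, and put

$$
e_n(\theta)=\exp(2\pi\mathrm i n\theta),\qquad \bar e_N=\frac1N\sum_{n=1}^Ne_n,\qquad 1_0(\theta)=\mathbb I[\theta=0].
$$

Note that $\bar e_N\to1_0$ pointwise and boundedly. For a complex Borel measure $\mu$ on $\mathbb T$, write $\hat\mu(n)=\int e_n\,d\mu$. With $S_m=\{n:m_n\ge m\}$, our condition is

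$$
\mathbb P\Big(1_0\in\overline{\operatorname{span}}\{e_n:n\in S_m\}\text{ in }L^2(\sigma)\Big)=1\quad\text{for all }m\in\mathbb N,\ \sigma\in\mathcal P(\mathbb T).\tag{C}
$$

It says that the long-run average of a scalar process with spectral measure $\sigma$ can be approximated linearly from its values on $S_m$. For independent counts, deterministic ones included, it takes an explicit form.

**Lemma 1.** *If the counts are independent, then (C) holds if and only if*

$$
\sum_{n=1}^\infty\mathbb P(m_n\ge m)\,|\hat\mu(n)|^2=\infty\tag{S}
$$

*for every $m\in\mathbb N$ and every complex measure $\mu$ on $\mathbb T$ with $\mu(\{0\})\ne0$.*

*Proof.* Fix $m$ and write $p_n=\mathbb P(m_n\ge m)$.

Suppose that the series converges for some $\mu$ with $\mu(\{0\})\neq0$. Then $g=\sum_{n\in S_m}\hat\mu(n)e_{-n}$ belongs to $L^2(\lambda)$ almost surely. Let $\sigma$ be proportional to $|\mu|+\lambda$. The functional $f\mapsto\int f\,d\mu-\int fg\,d\lambda$ is bounded on $L^2(\sigma)$. It vanishes at $e_n$ for $n\in S_m$, but not at $1_0$. So (C) fails.

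Conversely, assume (S) and fix $\sigma$. In $L^2(\sigma)\oplus\ell^2$ consider the vectors $v_n=(\sqrt{p_n}\,e_n,u_n)$, where $u_n$ is the $n$th unit vector. If $(g,b)$ is orthogonal to all $v_n$, then $\mu=\bar g\sigma$ satisfies $\sqrt{p_n}\,\hat\mu(n)=-\bar b_n$. By (S), $\mu(\{0\})=0$, so $(g,b)$ is orthogonal to $(1_0,0)$. Hence $(1_0,0)$ lies in the closed span of the $v_n$. For any $\eta>0$ there is thus a finitely supported sequence $(c_n)$ with

$$
\Big\|\sum_nc_n\sqrt{p_n}\,e_n-1_0\Big\|_{L^2(\sigma)}^2+\sum_n|c_n|^2<\eta .
$$

As in Horvitz and Thompson (1952), take $w_n=c_n\mathbb I[n\in S_m]/\sqrt{p_n}$, with $w_n=0$ if $p_n=0$. These weights are independent, with mean $c_n\sqrt{p_n}$ and variance at most $|c_n|^2$. Therefore $\mathbb E\|\sum_nw_ne_n-1_0\|^2_{L^2(\sigma)}<\eta$. Since $\eta$ is arbitrary, (C) follows. $\square$

For deterministic counts, subtracting $g\lambda$ as above shows that (S) has the following meaning: a complex measure whose Fourier coefficients vanish on $S_m$ has no atom at zero. The analogous property for positive measures characterizes the van der Corput sets of Kamae and Mendès France (1978). Related properties of complex measures are studied by Fournier and Pigno (1983).

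We can now state the main result. Its proof occupies Sections S.2 and S.3.

**Theorem 2.** *For a nested design the following statements are equivalent.*

*(i) Condition (C) holds.*

*(ii) There is an estimator such that $\hat P_n\to P$ weakly almost surely, for every stationary ergodic sequence of curves.*

*(iii) There is an estimator such that $\hat P_n\to P$ weakly in probability, for every stationary ergodic sequence of curves.*

*The estimator in (ii) can be chosen to depend on the law of the counts only, and not on the laws of the times and the errors.*

No moment, smoothness or mixing assumption is placed on the curves. The estimator is a signed average of point masses at reconstructed curves, projected onto $\mathcal P(\mathcal C)$. When (C) fails, estimation is impossible even for bounded curves in a finite-dimensional space.

For independent curves the spectral condition reduces to a simple one, and nestedness is not needed.

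**Theorem 3.** *Let the curves be observed without error at an arbitrary array $\{T_n\}$ independent of the curves. An estimator that converges weakly to $P$ for independent samples from every $P\in\mathcal P(\mathcal C)$ exists if and only if $\liminf_n\nu(n)=0$ almost surely. Convergence may be understood almost surely or in probability.*

*Proof.* For sufficiency, let $n_0=0$ and let $n_k$ be the first $n>n_{k-1}$ with $\nu(n)\le1/k$. Given the array, the curves $X_{n_k}$ are an independent sample from $P$. By Theorem 1(ii), the empirical measure of those $\tilde X_{n_k}$ with $n_k\le n$ converges to $P$ almost surely. Necessity is proved in Section S.3. $\square$

One case remains open. For dependent curves and arrays that are independent of the curves but not nested, Section S.3 shows that (C) is necessary, with $S_m$ replaced by $\{n:\nu(n)<2/m\}$. We do not claim that it is sufficient there.

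## 3. Application to Sampling Schedules

In this section the design is nested, with independent uniform times and no errors. We call it *adequate* if the statements of Theorem 2 hold. For regular random counts, adequacy is a condition of the Borel–Cantelli type.

**Corollary 1.** *Let the counts be independent, and let $n\mapsto\mathbb P(m_n\ge m)$ be eventually non-increasing for each $m$. The design is adequate if and only if $\sum_n\mathbb P(m_n\ge m)=\infty$ for all $m$.*

*Proof.* Necessity is (S) with $\mu=\delta_0$. For sufficiency, changing finitely many terms, we may assume that $p_n=\mathbb P(m_n\ge m)$ is non-increasing. Let $b=|\mu(\{0\})|^2/2>0$. By the Cauchy–Schwarz inequality,

$$
\sum_{n\le N}|\hat\mu(n)|^2\ge N\Big|\int\bar e_N\,d\mu\Big|^2\ge bN
$$

for all $N$ beyond some $N_0$. Summation by parts gives $\sum_{n\le N}p_n|\hat\mu(n)|^2\ge b\sum_{n\le N}p_n-bN_0\to\infty$. $\square$

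The examples below illustrate that

- the expected number of points per curve need not grow (Example 2);
- for fixed schedules, adequacy is not determined by the frequency of well observed curves (Example 3);
- a random schedule can be adequate although almost none of its realizations is (Example 4);
- negative weights cannot be avoided in general (Example 5).

**Example 2.** Let the counts be independent and identically distributed. By Corollary 1, the design is adequate exactly when their law has unbounded support. For instance, $m_n-1$ may be Poisson with an arbitrarily small positive mean. Both (D) and (D\*) then fail, and by Theorem 1(iii) the measure $\tilde P_n$ is not strongly consistent for Brownian motion.

In the remaining examples a *schedule* $A\subset\mathbb N$ is given, with $m_n=n$ for $n\in A$ and $m_n=1$ otherwise. By Lemma 1, a deterministic schedule is adequate exactly when

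$$
\sum_{n\in A}|\hat\mu(n)|^2=\infty\quad\text{whenever }\mu(\{0\})\ne0.\tag{1}
$$

For independent curves, in contrast, every infinite schedule suffices by Theorem 3.

**Example 3.** Suppose that the averages of $e_n$ over some finite subsets of $A$ of growing size tend pointwise to $1_0$. The corresponding averages of $\hat\mu(n)$ then tend to $\mu(\{0\})$, so (1) holds. This applies if $A$ contains arbitrarily long intervals, however far apart. It also applies to $A=\{\lfloor j^c\rfloor:j\in\mathbb N\}$ for non-integer $c>1$, where the averages over the first $J$ elements are known to converge to $1_0$ (Boshernitzan et al., 2005).

If $A$ misses a residue class $r$ modulo $q$, then (1) fails for $\mu=q^{-1}\sum_{j=0}^{q-1}e_{-r}(j/q)\,\delta_{j/q}$, because $\hat\mu(n)=\mathbb I[n\equiv r \bmod q]$. The squares and the primes are therefore inadequate. So is the schedule that omits only every hundredth curve.

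Finally, let $A=\{n_1<n_2<\dots\}$ with $n_{j+1}\ge3n_j$ for all large $j$. The Riesz product $\rho=\prod_j(1+\cos2\pi n_j\theta)$, taken over these $j$, is an atomless probability measure with $\hat\rho(n_j)=1/2$ (Zygmund, 1959, Section V.7). Thus (1) fails for $\mu=\delta_0-2\rho$.

**Example 4.** Include each $n\ge3$ in $A$ independently with probability $p_n=1/(n\log n)$. This random schedule is adequate by Corollary 1. On the other hand,

$$
\sum_np_n\sum_{n<j<3n}p_j\le\sum_n\frac{2}{n\log^2n}<\infty .
$$

Almost surely, then, the ratios of consecutive elements of $A$ are eventually at least 3. By Example 3, almost every realization is inadequate when used as a deterministic schedule. The exceptional null set in (C) must therefore be allowed to depend on $\sigma$.

**Example 5.** In Section S.4 we construct an adequate deterministic schedule $A$ and an atomless $\rho\in\mathcal P(\mathbb T)$ such that

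$$
\operatorname{Re}\hat\rho(n)\ge1/8\quad\text{for all }n\in A.\tag{2}
$$

Let $K=1$. Suppose that, for deterministic probability weights $v_{n,i}$, the measures $\sum_{i\le n}v_{n,i}\delta_{\tilde X_i}$ converge to $P$ in probability for every stationary ergodic sequence.

First take $X_i(t)=t$ for all $i$. For $i\notin A$ the interpolant is constant, so its distance from $X_i$ is at least $1/2$. It follows that $\sum_{i\notin A}v_{n,i}\to0$.

Next take the constant curves $X_i\equiv\cos2\pi(V+i\theta)$, with $V$ uniform on $\mathbb T$ and $\theta$ irrational. They form an ergodic sequence with mean zero and are interpolated exactly. Consistency forces $\sum_iv_{n,i}e_i(\theta)\to0$. Since $\rho$-almost every $\theta$ is irrational, integration gives $\sum_iv_{n,i}\hat\rho(i)\to0$, which contradicts (2).

For this schedule $P$ can be estimated consistently, but not by any deterministic selection or non-negative reweighting of the interpolants.

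## 4. Application to Functional Data Depth

A depth $D(x;Q)$ measures the centrality of $x\in\mathcal C$ with respect to $Q\in\mathcal P(\mathcal C)$. Following Nagy et al. (2016), call $D$ *weakly continuous at $P$* if $\sup_x|D(x;Q_n)-D(x;P)|\to0$ whenever $Q_n\to P$ weakly. Section 4 of that paper verifies this property for several integrated depths and for the basic infimal depth, provided that the marginals of $P$ give no mass to hyperplanes.

The estimators of Section 2 are probability measures, so they can be inserted into $D$. Theorems 1 and 2 give the following result at once.

**Corollary 2.** *Let the curves be stationary and ergodic, and let $D$ be weakly continuous at $P$. Then*

$$
\sup_{x\in\mathcal C}|D(x;Q_n)-D(x;P)|\to0\quad\text{almost surely}
$$

*holds for $Q_n=\tilde P_n$ under (D\*). It holds for the estimator $Q_n=\hat P_n$ of Theorem 2(ii) under any nested design satisfying (C).*

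In particular, such depths can be estimated uniformly from a noisy functional time series with the Poisson counts of Example 2.

# Supplementary Material

There are continuous functions $f_l:\mathcal C\to[-1,1]$, $l\in\mathbb N$, such that

$$
d(Q,Q')=\sum_{l=1}^\infty2^{-l}|Qf_l-Q'f_l|
$$

metrizes weak convergence on $\mathcal P(\mathcal C)$; see Dudley (2002, proof of Theorem 11.4.1). We use the same formula for finite signed measures. By Birkhoff's ergodic theorem applied to each $f_l$,

$$
P_n=\frac1n\sum_{i=1}^n\delta_{X_i}\to P\quad\text{weakly, almost surely}.\tag{3}
$$

## S.1. Proof of Theorem 1

The idea is that interpolation shortens the graph of a function. Since the length may be infinite, we charge a price $c>0$ for each segment. Put $\gamma_x(t)=(t,x(t))\in\mathbb R^{K+1}$ and

$$
\ell_c(x;[a,b])=\sup\Big\{\sum_{j=1}^r|\gamma_x(s_j)-\gamma_x(s_{j-1})|-cr:\ r\ge1,\ a=s_0\le\dots\le s_r=b\Big\}.
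$$

Write $L_c(x)=\ell_c(x;[0,1])$, and note that $L_c\ge1-c$.

**Lemma S.1.** *The functional $L_c$ is finite and continuous on $\mathcal C$. For every compact $\mathcal K\subset\mathcal C$ and $\eta>0$ there is $g>0$ such that, for all $c>0$, $x\in\mathcal C$ and finite non-empty $T$,*

$$
L_c(x)-L_c(I_Tx)\ge g\,\mathbb I\big[x\in\mathcal K,\ \|x-I_Tx\|\ge\eta\big]-5c.\tag{4}
$$

*Proof.* Let $\Lambda_r(x)$ be the largest length of a polygon with $r$ segments inscribed in the graph of $x$. It is Lipschitz in $x$, and $L_c=\sup_r(\Lambda_r-cr)$. Given $x$, choose $\delta>0$ with $\delta+\operatorname{osc}(x,\delta)\le c/4$, and let $\|y-x\|\le c/8$. A segment for $y$ with time increment at most $\delta$ has length at most $c/2$, and there are at most $1/\delta$ other segments. Hence

$$
\Lambda_r(y)-cr\le(1+2\|y\|)/\delta-cr/2 .
$$

Near $x$, the functional $L_c$ is therefore a maximum of finitely many continuous functions.

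Concatenating partitions, and inserting a point into a partition, gives for $a<b<b'$

$$
0\le\ell_c(x;[a,b'])-\ell_c(x;[a,b])-\ell_c(x;[b,b'])\le c.\tag{5}
$$

Let $y=I_Tx$. We claim that

$$
\ell_c(y;J)\le\ell_c(x;J)\tag{6}
$$

if $J$ has both endpoints in $T$, or is one of the end intervals $[0,\min T]$ and $[\max T,1]$. On an end interval $y$ is constant, so $\ell_c(y;J)=|J|-c\le\ell_c(x;J)$.

In the other case, let $V$ be uniform on $(0,1)$, and define a random map $\tau$ on $J$ that fixes the points of $T$. For $s$ between consecutive points $l<u$ of $T$, set $\tau(s)=u$ if $V<(s-l)/(u-l)$, and $\tau(s)=l$ otherwise. The map $\tau$ is non-decreasing, and $\mathbb E\gamma_x(\tau(s))=\gamma_y(s)$. By Jensen's inequality, the length of the polygon for $y$ at the points $s_j$ is at most the expected length of the polygon for $x$ at the points $\tau(s_j)$. This proves (6).

If $y=x$, then (4) is trivial. Otherwise take $t$ with $|x(t)-y(t)|=\|x-y\|$, and let $[l,u]$ be the interval between consecutive points of $T\cup\{0,1\}$ that contains $t$. As $y$ is affine there,

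$$
\ell_c(x;[l,u])-\ell_c(y;[l,u])\ge G-c,
$$

where

$$
G=|\gamma_x(t)-\gamma_x(l)|+|\gamma_x(u)-\gamma_x(t)|-|\gamma_y(u)-\gamma_y(l)|\ge0 .
$$

Cut $[0,1]$ at $\min T$, $\max T$, $l$ and $u$. This gives at most five intervals, one of them $[l,u]$, and (6) applies to each. By (5), $L_c(x)-L_c(y)\ge G-5c$.

It remains to bound $G$ from below when $x\in\mathcal K$ and $|x(t)-y(t)|\ge\eta$. If $[l,u]$ is an end interval, one of the two segments for $x$ has vertical increment of norm at least $\eta$, so $G\ge\sqrt{1+\eta^2}-1$.

If $l,u\in T$, write $t=(1-\beta)l+\beta u$. The quadruples $(x,l,u,\beta)\in\mathcal K\times[0,1]^3$ with $l\le u$ and

$$
|x(t)-(1-\beta)x(l)-\beta x(u)|\ge\eta
$$

form a compact set. On this set $G$ is continuous. It is also positive, because $\gamma_x(t)$ is not on the chord from $\gamma_x(l)$ to $\gamma_x(u)$. Thus $G$ has a positive lower bound that depends only on $\mathcal K$ and $\eta$. $\square$

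**Lemma S.2.** *Let $\xi_n$ be random elements of $\mathcal C$ converging in distribution to $P$. Let $\zeta_n$ be the interpolant of $\xi_n$ on an arbitrary random finite non-empty set with largest gap $\nu_n$.*

*(a) $\zeta_n$ converges in distribution to $P$ if and only if $\|\zeta_n-\xi_n\|\to0$ in probability.*

*(b) These statements hold if $\nu_n\to0$ in probability. The converse is true under the assumption of Theorem 1(iii).*

*Proof.* (a) The "if" part is Slutsky's lemma. For the converse, fix $\eta>0$. By tightness there is a compact $\mathcal K$ with $\mathbb P(\xi_n\notin\mathcal K)\le\eta$ for all $n$. Take $g$ from Lemma S.1. For $c>0$, the function $\varphi=\min(L_c,\max_{\mathcal K}L_c)$ is bounded and continuous, and

$$
\varphi(\xi_n)-\varphi(\zeta_n)\ge g\,\mathbb I\big[\xi_n\in\mathcal K,\ \|\zeta_n-\xi_n\|\ge\eta\big]-5c .
$$

Indeed, this follows from (4) if $L_c(\xi_n)\le\max_{\mathcal K}L_c$. Otherwise $\xi_n\notin\mathcal K$ and the left side is non-negative. The expectation of the left side tends to zero, so

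$$
\limsup_n\mathbb P(\|\zeta_n-\xi_n\|\ge\eta)\le\eta+5c/g .
$$

Let $c\to0$, and recall that $\eta$ is arbitrary.

(b) We have $\|\zeta_n-\xi_n\|\le\operatorname{osc}(\xi_n,\nu_n)$. Tightness and the equicontinuity of compact sets give the first claim.

For the converse, let $\kappa_\delta(x)$ be the minimum, over intervals $J$ of length $\delta$, of the uniform distance on $J$ from $x$ to the affine functions. The distance is continuous in the position of $J$, so $\kappa_\delta>0$ holds $P$-almost everywhere. Moreover, $\kappa_\delta$ is Lipschitz. If $\nu_n\ge\delta$, then $\|\zeta_n-\xi_n\|\ge\kappa_\delta(\xi_n)$. The portmanteau theorem gives $\limsup_n\mathbb P(\nu_n\ge\delta)\le P(\kappa_\delta\le\eta)$ for every $\eta>0$. Let $\eta\to0$. $\square$

*Proof of Theorem 1.* Part (i) and the first claim of (iii) follow from Lemma S.2 with $\xi_n=X_n$.

For the rest, fix an outcome for which (3) holds, and let $J_n$ be an auxiliary index uniform on $\{1,\dots,n\}$. Apply Lemma S.2 to $\xi_n=X_{J_n}$ and $\zeta_n=\tilde X_{J_n}$, whose laws are $P_n$ and $\tilde P_n$. Convergence of $\Delta_{J_n}$ to zero in probability means that $n^{-1}\sum_{i\le n}\min(\Delta_i,1)\to0$. That of $\nu(J_n)$ means that $n^{-1}\sum_{i\le n}\nu(i)\to0$. $\square$

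## S.2. Sufficiency in Theorem 2

We show that (i) implies (ii); that (ii) implies (iii) is clear. The first step turns (C), which concerns one spectral measure at a time, into an approximation uniform over all frequencies.

**Lemma S.3.** *Assume (C). For every $k\in\mathbb N$ there are an integer $N_k$, numbers $a_{k,i}$ and real random weights $w_{k,i}$, $i\le N_k$, with the following properties.*

*(a) The polynomial $\sum_ia_{k,i}e_i$ is a convex combination of the $\bar e_N$ with $k\le N\le N_k$.*

*(b) The $w_{k,i}$ are functions of $S_k\cap[1,N_k]$, and $w_{k,i}=0$ for $i\notin S_k$.*

*(c) $\sup_{\theta}\mathbb E\big|\sum_i(w_{k,i}-a_{k,i})e_i(\theta)\big|^2\le4^{-k}$.*

*Proof.* Allow complex weights at first. The pairs $(w,a)$ that satisfy (a) and (b) for some $N_k$ form a convex set, after padding with zeros. Put

$$
h_{w,a}(\theta)=\mathbb E\Big|\sum_i(w_i-a_i)e_i(\theta)\Big|^2 .
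$$

This is continuous in $\theta$ and convex in $(w,a)$. Hence the set $\mathcal G$ of real continuous functions on $\mathbb T$ that dominate some $h_{w,a}$ is convex.

Suppose that (c) fails for all pairs. Then $\mathcal G$ is disjoint from the open convex set $\mathcal O=\{g:\max g<4^{-k}\}$. By the Hahn–Banach theorem there is a non-zero signed measure $\sigma$ with

$$
\sup_{g\in\mathcal O}\int g\,d\sigma\le\inf_{g\in\mathcal G}\int g\,d\sigma .
$$

Since $\mathcal O$ contains all non-positive functions, $\sigma$ is positive, and we normalize it to a probability measure. Testing on constants gives $\int h_{w,a}\,d\sigma\ge4^{-k}$ for all pairs.

Let $\Pi_N$ be the projection of $1_0$ in $L^2(\sigma)$ onto the span of $\{e_i:i\in S_k,\ i\le N\}$. Its coefficients can be chosen as functions of $S_k\cap[1,N]$. By (C) and dominated convergence, $\mathbb E\|\Pi_N-1_0\|^2_{L^2(\sigma)}\to0$. Also $\bar e_N\to1_0$ in $L^2(\sigma)$. For the pair given by $\Pi_N$ and $\bar e_N$ we obtain $\int h_{w,a}\,d\sigma\to0$, a contradiction.

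Finally, passing to real parts of the weights replaces the polynomial $p(\theta)$ in (c) by $(p(\theta)+\overline{p(-\theta)})/2$. This preserves the bound. $\square$

We may assume that $N_k$ is strictly increasing. The estimator is now built in four steps.

*Step 1: reconstruction.* Consider the first $k$ potential measurements $(U_{i,j},Y_{i,j})$, $j\le k$, of the $i$th curve, whether or not they are observed. Let $r=r_{k,i}$ be the largest integer such that each cell $[(b-1)/r,b/r]$, $b=1,\dots,r$, contains $U_{i,j}$ for at least $r^3$ indices $j\le k$. The value $r=1$ always qualifies. In each cell, average the responses belonging to the first $r^3$ such indices, and assign the average to the midpoint of the cell. Let $R_{k,i}$ be the interpolant of these values. It is observable whenever $i\in S_k$.

Since $U_i$ is dense, $r_{k,i}\to\infty$ almost surely as $k\to\infty$. For any $r$, let $\bar\varepsilon_{r,b}$ be the average of the errors at the first $r^3$ indices of the whole sequence $U_i$ that fall in the $b$th cell. Then, with $r=r_{k,i}$,

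$$
\|R_{k,i}-X_i\|\le\operatorname{osc}(X_i,2/r)+\max_{b\le r}|\bar\varepsilon_{r,b}| .
$$

Chebyshev's inequality, applied given the times, yields

$$
\mathbb P\Big(\max_{b\le r}|\bar\varepsilon_{r,b}|>\eta\Big)\le\frac{\mathbb E|\varepsilon_{1,1}|^2}{r^2\eta^2}.
$$

This is summable in $r$. Hence $R_{k,i}\to X_i$ almost surely as $k\to\infty$.

The function $R_{k,i}$ is a fixed measurable function of $\Xi_i=(X_i,U_i,(\varepsilon_{i,j})_j)$. The sequence $\{\Xi_i\}$ is independent of the counts. It is stationary and ergodic, being the product of an ergodic sequence and an independent i.i.d. sequence.

*Step 2: comparison.* Define

$$
Q_k=\sum_{i\le N_k}w_{k,i}\delta_{R_{k,i}},\qquad Q_k'=\sum_{i\le N_k}a_{k,i}\delta_{R_{k,i}} .
$$

The signed measure $Q_k$ is computable from the data on the first $N_k$ curves. Fix $k$ and $l$, and put $F_i=f_l(R_{k,i})$. By Herglotz's theorem, $\mathbb EF_iF_j=\int e_{i-j}\,d\sigma_F$ for a positive measure $\sigma_F$ of mass at most one. The weights are independent of $\{F_i\}$, so

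$$
\mathbb E|Q_kf_l-Q'_kf_l|^2=\int\mathbb E\Big|\sum_i(w_{k,i}-a_{k,i})e_i\Big|^2d\sigma_F\le4^{-k}.
$$

Therefore $\mathbb E\,d(Q_k,Q_k')\le2^{-k}$, and $d(Q_k,Q'_k)\to0$ almost surely.

*Step 3: convergence of $Q'_k$.* We use the argument of Maker (1940). Fix $l$, and let

$$
G_{q,i}=\sup_{k\ge q}|f_l(R_{k,i})-f_l(X_i)| .
$$

For $k\ge q$,

$$
|Q'_kf_l-Pf_l|\le\Big|\sum_ia_{k,i}f_l(X_i)-Pf_l\Big|+\sum_ia_{k,i}G_{q,i}.
$$

Both sums are convex combinations of ergodic averages of length at least $k$. By Birkhoff's theorem, the right side tends almost surely to $\mathbb EG_{q,1}$. By Step 1 and dominated convergence, $\mathbb EG_{q,1}\to0$ as $q\to\infty$. Hence $d(Q'_k,P)\to0$, and so $d(Q_k,P)\to0$, almost surely.

*Step 4: projection.* Fix a dense sequence $\{\pi_j\}$ in $\mathcal P(\mathcal C)$. For $N_k\le n<N_{k+1}$, let $\hat P_n$ be the first $\pi_j$ satisfying

$$
d(\pi_j,Q_k)\le\inf_{j'}d(\pi_{j'},Q_k)+1/k .
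$$

For $n<N_1$ put $\hat P_n=\pi_1$. This defines a measurable estimator, and

$$
d(\hat P_n,P)\le2d(Q_k,P)+1/k\to0\quad\text{almost surely}.
$$

The construction uses no law other than that of the counts. $\square$

## S.3. Necessity in Theorems 2 and 3

Fix $m\in\mathbb N$. Let $H_m$ be the set of those $n$ for which the observation points of the $n$th curve meet each of the open cells $((b-1)/m,b/m)$, $b=1,\dots,m$. Always $H_m\subset\{n:\nu(n)<2/m\}$, and in a nested design $H_m\subset S_m$. The necessity parts of both theorems therefore follow from the next lemma.

**Lemma S.4.** *Let the observation points and the errors be jointly independent of the curves.*

*(a) If some estimator is consistent in probability for every stationary ergodic sequence, then for each $\sigma\in\mathcal P(\mathbb T)$, almost surely, $1_0$ lies in the closed span of $\{e_n:n\in H_m\}$ in $L^2(\sigma)$.*

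*(b) If some estimator is consistent in probability for every independent sample, then $H_m$ is almost surely infinite.*

*Proof.* (a) The symmetrization of $\sigma$ dominates $\sigma/2$, so we may assume that $\sigma$ is symmetric. Let $\{Z_n\}$ be a centred real Gaussian sequence with $\mathbb EZ_iZ_j=\int e_{i-j}\,d\sigma$. The map $Z_n\mapsto e_n$ extends to a linear isometry into $L^2(\sigma)$. The averages $N^{-1}\sum_{n\le N}Z_n$ converge almost surely and in $L^2$ to a variable $\xi$, which corresponds to $1_0$ under this isometry.

We hide $Z_n$ in a curve. Let $V_{n,b}$, $b<m$, be independent uniform variables on $[0,1)$, independent of $\{Z_n\}$. With $\Phi$ the standard normal distribution function, define $V_{n,m}\in[0,1)$ by

$$
V_{n,1}+\dots+V_{n,m}\equiv\Phi(Z_n)\pmod 1 .
$$

Choose $\phi_b\in\mathcal C$ that vanishes outside the $b$th cell and whose first coordinate equals one at the midpoint of that cell. Put

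$$
X_n=\sum_{b=1}^mV_{n,b}\,\phi_b .
$$

This sequence is stationary, though not necessarily ergodic. It has two properties.

1. $Z_n=\psi(X_n)$ for a fixed Borel function $\psi$. One adds the first coordinates at the midpoints modulo one and applies $\Phi^{-1}$.
2. If for each $n$ one of $V_{n,1},\dots,V_{n,m}$ is deleted, at a non-random position, the remaining variables are independent, uniform, and independent of the whole sequence $\{Z_n\}$.

By the ergodic decomposition theorem, the law of $\{X_n\}$ is a mixture of stationary ergodic laws. Under almost every component, $P_n$ converges almost surely to a limit $P^*$, the marginal law of that component. Moreover, $n^{-1}\sum_{i\le n}\psi(X_i)\to P^*\psi$ almost surely, and $d(\hat P_n,P^*)\to0$ in probability by assumption. By dominated convergence, these statements also hold under the mixture, where $P^*$ is random.

A subsequence of $\hat P_n$ then converges to $P^*$ almost surely. Consequently $\xi=P^*\psi$ coincides almost surely with a measurable function of the data.

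Now fix the observation points and the errors. By Fubini's theorem, the last conclusion remains true for almost every such choice. For $n\notin H_m$, some cell contains no observation point, and the data on $X_n$ do not involve the corresponding $V_{n,b}$. For $n\in H_m$, the data are a function of $Z_n$ and $V_{n,1},\dots,V_{n,m-1}$.

By property 2, $\xi$ is thus a function of $\{Z_n:n\in H_m\}$ and of variables independent of the whole sequence $\{Z_n\}$. It follows that

$$
\xi=\mathbb E(\xi\mid Z_n,\ n\in H_m).
$$

For jointly Gaussian variables, the right side belongs to the closed linear span of $\{Z_n:n\in H_m\}$. The isometry gives the assertion.

(b) Take $\sigma=(\delta_0+\lambda)/2$. Then $Z_n=\xi+Z'_n$, where $\xi,Z_1',Z_2',\dots$ are independent $N(0,1/2)$ variables. Given $\xi$, the curves are independent and identically distributed. The proof of (a) therefore uses consistency for independent samples only, and its conclusion holds for this $\sigma$.

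A trigonometric polynomial that vanishes $\lambda$-almost everywhere also vanishes at zero. So $1_0$ is not in the span of finitely many $e_n$ in $L^2(\sigma)$, and $H_m$ is infinite. $\square$

## S.4. The Construction for Example 5

We use a Cantor construction over rationally independent points, as for Kronecker sets (Rudin, 1962, Chapter 5). Sets of this type serve to separate recurrence properties in Griesmer (2019). Here they are combined with an extrapolation in the parameter of the Poisson kernel.

*One block.* Fix $\eta>0$. The sequences $(r^s)_{s\ge0}$ with $r\in[1/2,3/4]$ span a dense subspace of $c_0$. Indeed, a summable sequence annihilating them defines a power series that vanishes on an interval. Choose finitely many $c_l\in\mathbb R$ and $r_l\in[1/2,3/4]$ with

$$
\sup_{s\ge0}\Big|\sum_lc_lr_l^s-\mathbb I[s=0]\Big|\le\eta .
$$

Let $p_r$ be the Poisson kernel, the probability density on $\mathbb T$ with Fourier coefficients $r^{|h|}$, $h\in\mathbb Z$. For $B\in\mathbb N$ and $z\in\mathbb T^B$ put

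$$
W(z)=\sum_lc_l\prod_{j=1}^Bp_{r_l}(z_j),\qquad E=\Big\{z:\frac1B\sum_{j=1}^B\cos2\pi z_j\le\frac14\Big\}.
$$

The Fourier coefficients $W_h=\sum_lc_lr_l^{|h_1|+\dots+|h_B|}$, $h\in\mathbb Z^B$, are absolutely summable, and $|W_h-\mathbb I[h=0]|\le\eta$. Under each product density the cosines are independent with mean at least $1/2$. Chebyshev's inequality gives $\int_E|W|\le16\sum_l|c_l|/B$, which is at most $\eta$ for large $B$.

For such $B$, let $\alpha=(\alpha_1,\dots,\alpha_B)$ be such that $1,\alpha_1,\dots,\alpha_B$ are rationally independent. Put

$$
A'=\{n\le N:n\alpha\notin E\},\qquad q_N=\frac1N\sum_{n\in A'}W(n\alpha)\,e_n .
$$

Then

$$
q_N(\theta)-\bar e_N(\theta)=\sum_h\big(W_h-\mathbb I[h=0]\big)\,\bar e_N(\theta+h\cdot\alpha)-\frac1N\sum_{n\le N,\ n\alpha\in E}W(n\alpha)\,e_n(\theta).
$$

The points $h\cdot\alpha$ are distinct in $\mathbb T$, and $\bar e_N\to0$ uniformly outside any neighbourhood of zero. By absolute summability, the uniform norm of the first sum has upper limit at most $\eta$. The set $E$ is closed, so by Weyl's equidistribution theorem the uniform norm of the second term has upper limit at most $\int_E|W|\le\eta$. For all large $N$ we obtain

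$$
\sup_\theta|q_N(\theta)-\bar e_N(\theta)|\le3\eta.\tag{7}
$$

*Joining the blocks.* Start with $B_0=1$ closed arc of positive length. At stage $k$, take $\eta=1/k$, and let $B_k\ge2B_{k-1}$ be a multiple of $B_{k-1}$ large enough for the block construction. Choose $B_k/B_{k-1}$ points in the interior of each arc of the previous stage, so that all $B_k$ points together with 1 are rationally independent. Use them as $\alpha$. Choose $N=N^{(k)}\ge k$ satisfying (7), and denote the resulting set $A'$ by $A^{(k)}$. Finally, surround the points by disjoint closed arcs of positive length at most $1/(16\pi N^{(k)})$, contained in the previous arcs.

Let $\rho$ be the probability measure that gives mass $1/B_k$ to each arc of stage $k$, for all $k$. It is atomless. Put $A=\bigcup_kA^{(k)}$. For $n\in A^{(k)}$,

$$
\operatorname{Re}\hat\rho(n)\ge\frac1{B_k}\sum_{j=1}^{B_k}\cos2\pi n\alpha_j-\frac{2\pi n}{16\pi N^{(k)}}\ge\frac14-\frac18=\frac18,
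$$

which is (2).

To verify (1), suppose that $\sum_{n\in A}|\hat\mu(n)|^2<\infty$. Subtracting an absolutely continuous measure, as in Lemma 1, we may assume that $\hat\mu$ vanishes on $A$, without changing $\mu(\{0\})$. By (7),

$$
\Big|\int\bar e_{N^{(k)}}\,d\mu\Big|\le\frac{3\,|\mu|(\mathbb T)}{k}.
$$

Letting $k\to\infty$ gives $\mu(\{0\})=0$. Hence $A$ is adequate. $\square$
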